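\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algo}{tbp}{loa}
\floatname{algo}{Algorithm}
\newcommand{\DEV}{\mathrm{DEV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter

\title{Binary Programs under Multi-band Uncertainty:\\
The Optimal Number of Nominal Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multi-band Uncertainty: The Optimal Number of Nominal Problems}
\institute{}
\maketitle

\begin{abstract}
The multi-band model describes uncertain costs by a histogram of deviations.
B\"using and D'Andreagiovanni reduced a robust Binary Program with $n$ variables
and $K$ bands to $(n+1)^{K^2}$ nominal problems, and later work lowered the
exponent to $K$. We determine the optimal number, including its leading
constant: for $K=o(\sqrt n/\log n)$, it is $(1+o(1))\,n^K/(K+1)!$. The lower
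bound applies to every deterministic algorithm that uses a nominal solver as a
black box. We also remove the assumption that $K$ is constant. For any number of
bands, $n^{O(1/\eps)}$ nominal problems yield a $(1+\eps)$-approximate robust
solution, and the order of this exponent is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

The costs of an optimization problem are often estimates, and a solution that is
best for the estimates may be poor for the true values. Robust Optimization
therefore judges a solution by its worst cost over a set of scenarios. The
scenario set of Bertsimas and Sim \cite{BS03} is especially convenient for
Binary Programs: the robust problem reduces to $n+1$ nominal ones, so an
existing solver can be reused without modification.

That set has one deviation band per coefficient. Following the histogram models
of Bienstock \cite{Bi07}, B\"using and D'Andreagiovanni \cite{BD13} developed a
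theory with $K$ bands, each with its own bounds on the number of deviations.
Their theorem on Binary Programs \cite[Theorem~3]{BD13} states that
$(n+1)^{K^2}$ nominal problems suffice to find a robust optimum. It raises two
questions. How many nominal problems are really needed? And what can be
guaranteed in polynomial time when the histogram is fine, so that $K$ grows with
$n$? This paper answers both.

\bigskip
\noindent\textbf{Outline of the contributions.}
Let $K$ be the number of positive deviation bands. We:
\begin{enumerate}
\item compute a robust optimum, for all $n\ge2$ and $K$, from at most
\begin{equation}\label{eq:U}
U(n,K)=\frac1{n-1}\left[\binom{n+K}{K+1}-1\right]
\end{equation}
nominal problems (Section~\ref{sec:exact});
\item compute a $(1+\eps)$-approximate robust solution from at most
$4n(n+1)^{7/\eps}$ nominal problems, whatever the number of bands
(Section~\ref{sec:ptas});
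\item prove that no deterministic black-box algorithm improves on \eqref{eq:U}
by more than a factor $1+o(1)$ when $K=o(\sqrt n/\log n)$
(Section~\ref{sec:lbexact});
\item prove that the exponent $O(1/\eps)$ is optimal, even with randomization,
and that the exact problem is hard for shortest paths when $K$ is part of the
input (Section~\ref{sec:lbapx}).
\end{enumerate}
For $n=100$ and $K=3$, the first result needs at most $44\,659$ nominal
problems, whereas $(n+1)^{K^2}>10^{18}$.

\bigskip
\noindent\textbf{Related literature and comparison with this work.}
The closest work on the exact problem is by Cla{\ss}en, Koster and Schmeink
\cite{CKS15}. In their study of the multi-band knapsack problem, they extend the
reduction of \cite{BS03} with a number of nominal problems of order $K!\,n^K$
(we quote this bound from memory and use it only for comparison). The natural
limit for such methods is to list each dual vertex once. These vertices are
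those of a tropical hyperplane arrangement, and for generic data there are
$\binom{n+K-1}{K}\sim n^K/K!$ of them \cite{DS04}. For fixed $K$, our list is
asymptotically shorter than this by a further factor $K+1$.

For one band with budget $\Gamma$, the corresponding factor $2$ was found by Lee
and Kwon \cite{LK14}, who use $\lceil(n-\Gamma)/2\rceil+1$ nominal problems. The
worst case of their bound over $\Gamma\ge1$ equals $\lfloor U(n,1)\rfloor$, so
our exact upper bound is new for $K\ge2$. Poss \cite{Po18} extends \cite{BS03}
to a different model, defined by a fixed number of knapsack constraints. Tan and
Gao \cite{TG26} find the polynomial order of fixed lists of dual parameters for
budgeted min-max-min problems. Our lower bounds also cover adaptive algorithms
with arbitrary cost vectors.

If the nominal costs vanish and the deviations have the product form
$d_j^k=\lambda_k\hat d_j$, the robust objective is an ordered norm. For this
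case Chen, Li, Rabani and Zhang \cite[Appendix~C]{CLRZ25} give an approximation
scheme; see also Chakrabarty and Swamy \cite{CS19}. We borrow from these works
the geometric grouping of ranks, which Birg\'e \cite{Bir87} had used for
monotone densities. General deviations admit no common sorting of the
coefficients, so we apply the grouping to the dual prices. We know of no earlier
approximation scheme for the general model with unbounded $K$. Other borrowed
ideas are credited where they are used.

\subsection{Model and Notation}\label{sec:model}

Let $J=\{1,\dots,n\}$, $n\ge2$, be a set of \emph{items}. We identify a binary
vector with its support $S\subseteq J$, denote the vector by $\one_S$, and write
$c(S)=\sum_{j\in S}c_j$. The nominal problem is
\[
\min\{c(S): S\in X\}, \tag{BP}
\]
where $X$ is a nonempty family of subsets of $J$ and $c\ge0$. Item $j$ has
deviations
\[
0=d_j^0\le d_j^1\le\dots\le d_j^K .
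\]
By \cite[Lemma~1]{BD13}, the lower and upper bounds of the bands can be replaced
by a \emph{profile} of integers $\theta_0,\dots,\theta_K\ge0$ with sum $n$: in a
worst case, exactly $\theta_k$ items of $J$ deviate in band $k$. We delete empty
positive bands and assume $K\ge1$ and $\theta_k\ge1$ for $k\ge1$.

An assignment $\sigma:S\to\{0,\dots,K\}$ is \emph{admissible} if
$|\sigma^{-1}(k)|\le\theta_k$ for all $k\ge1$. Its value is
$\sum_{j\in S}d_j^{\sigma(j)}$, and $\DEV(S)$ is the largest such value. This
agrees with \cite{BD13}. Indeed, moving items to higher bands with free capacity
never lowers the value, and when no such move is left, $\sigma$ extends to an
assignment of $J$ with profile $\theta$. The robust problem is
\[
\OPT=\min\{R(S):S\in X\},\qquad R(S)=c(S)+\DEV(S). \tag{Rob-BP}
\]

A \emph{price vector} is a vector $w=(w_0,\dots,w_K)\ge0$ with $w_0=0$. Put
\[
\bar d_j(w)=\max_{0\le k\le K}(d_j^k-w_k)\ge0,\qquad
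G_S(w)=\theta'w+\sum_{j\in S}\bar d_j(w).
\]
Admissible assignments are the integral solutions of the totally unimodular
system $y\ge0$, $\sum_{k\ge1}y_{jk}\le1$ $(j\in S)$,
$\sum_{j\in S}y_{jk}\le\theta_k$ $(k\ge1)$. As in \cite{BD13}, linear
programming duality gives
\begin{equation}\label{eq:dual}
\DEV(S)=\min\{G_S(w): w\text{ a price vector}\}.
\end{equation}
Let BP$(w)$ be the nominal problem with the nonnegative costs $c_j+\bar d_j(w)$.
For $\eps\ge0$, a finite list $W$ of price vectors is \emph{$\eps$-accurate} if
every $S\subseteq J$ has some $w\in W$ with $G_S(w)\le(1+\eps)\DEV(S)$.

\begin{lemma}\label{lem:list}
Let $W$ be $\eps$-accurate and $\alpha\ge1$. For $w\in W$, let $S_w$ be an
$\alpha$-approximate solution of BP$(w)$. If $\hat w\in W$ minimizes
$c(S_w)+G_{S_w}(w)$, then $R(S_{\hat w})\le\alpha(1+\eps)\OPT$.
\end{lemma}
\begin{proof}
Let $S^*$ be a robust optimum and take $w\in W$ with
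$G_{S^*}(w)\le(1+\eps)\DEV(S^*)$. By \eqref{eq:dual}, the choice of $\hat w$ and
$\theta'w\ge0$,
\[
R(S_{\hat w})\le c(S_w)+G_{S_w}(w)\le\alpha\bigl(c(S^*)+G_{S^*}(w)\bigr)
\le\alpha(1+\eps)\OPT,
\]
as required. \qed
\end{proof}

A \emph{black-box algorithm} knows $c$, $d$ and $\theta$, but accesses $X$ only
through \emph{calls}. In a call it submits any $\gamma\in\mathbb R^n$ and
receives a minimizer of $\gamma(S)$ over $X$, with ties broken by the solver.
Calls may depend on earlier answers, and all other computation is free. We count
calls in the worst case.

\begin{remark}
In \cite{BD13} the deviations increase strictly with $k$. Our algorithms cover
this case, and so do our lower bounds. They rest on finitely many strict
inequalities for values of $R$, and adding $k\eta$ to every $d_j^k$ changes
these values by at most $nK\eta$, where $\eta>0$ can be chosen small.
\end{remark}

\section{A Short Exact List of Nominal Problems}\label{sec:exact}

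We index price vectors by the lattice points of a simplex. We then show that
each set $S$ is served by a whole cluster of adjacent points, so that it is
enough to keep one point of every cluster.

Fix $p\in\{0,\dots,K\}$, and let $B=\{p,\dots,K\}$ and $q=|B|$. For a demand
vector $b\in\mathbb R_{\ge0}^B$ with sum $n$, let TP$(p,b)$ be the
transportation problem
\[
\max\Bigl\{\sum_{j\in J}\sum_{k\in B}d_j^ky_{jk}\ :\
\sum_{k\in B}y_{jk}=1\ (j\in J),\ \sum_{j\in J}y_{jk}=b_k\ (k\in B),\
y\ge0\Bigr\}.
\]
Its dual minimizes $b'v+\sum_{j\in J}\max_{k\in B}(d_j^k-v_k)$ over
$v\in\mathbb R^B$. The dual objective does not change if a constant is added to
all $v_k$. Call a pair $(j,k)$ \emph{$v$-tight} if $k$ attains the maximum for
$j$. By complementary slackness, a feasible $y$ and a vector $v$ are both
optimal if and only if $y$ uses only $v$-tight pairs.

Let $\Sigma_p=\{s\in\mathbb Z_{\ge0}^B:\sum_k s_k=n-1\}$. For $s\in\Sigma_p$,
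let $v^{p,s}$ be an optimal dual solution for the fractional demands
\[
b_k=s_k+1/q\qquad(k\in B),
\]
normalized by $v_p^{p,s}=0$. As $b_p>0$, some pair $(j,p)$ is tight, and hence
$v_k^{p,s}\ge d_j^k-d_j^p\ge0$ for $k\in B$. Extending $v^{p,s}$ by zeros on the
bands below $p$ therefore gives a price vector $w^{p,s}$. Since
$d_j^k\le d_j^p$ for $k<p$, we have
\begin{equation}\label{eq:restrict}
\bar d_j(w^{p,s})=\max_{k\in B}\,(d_j^k-v_k^{p,s}).
\end{equation}

For generic data, the next lemma reflects Postnikov's indexing of the cells of a
triangulated product of simplices by degree vectors \cite{Pos09}. We give a
direct proof for all data. Here $e_l$ is the $l$-th unit vector.

\begin{lemma}\label{lem:hall}
For all $s\in\Sigma_p$ and $l\in B$, the vector $v^{p,s}$ is dual optimal for
TP$(p,s+e_l)$.
\end{lemma}
\begin{proof}
Put $t=s+e_l$. For a nonempty $B'\subseteq B$, let $N(B')$ be the set of items
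that form a $v^{p,s}$-tight pair with a band in $B'$. An optimal solution for the
fractional demands supplies $B'$ only from $N(B')$, so
$|N(B')|\ge\sum_{k\in B'}s_k+|B'|/q$. The left side is an integer, and thus
\[
|N(B')|\ge\sum_{k\in B'}s_k+1\ge\sum_{k\in B'}t_k .
\]
Replace each band $k$ by $t_k$ copies. By Hall's theorem, the $n$ copies can be
matched to the $n$ items along tight pairs. This matching is feasible for
TP$(p,t)$, and complementary slackness gives the claim. \qed
\end{proof}

\begin{lemma}\label{lem:cluster}
For every nonempty $S\subseteq J$ there are $p$ and a vector
$t=(t_p,\dots,t_K)$ of positive integers with sum $n$ such that
\[
G_S(w^{p,t-e_l})=\DEV(S)\qquad\text{for all } l\in\{p,\dots,K\}.
\]
\end{lemma}
\begin{proof}
Among the optimal admissible assignments of $S$, choose $\sigma$ with
$\sum_j\sigma(j)$ largest. Let $p$ be the lowest band it uses and
$B=\{p,\dots,K\}$. Every band $k>p$ receives exactly $\theta_k$ items, since
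otherwise an item could be moved up from band $p$.

Consider the transportation problem with items $S$, bands $B$ and demands
$|\sigma^{-1}(k)|$. Its polytope is integral and its integral solutions are
admissible, so $\sigma$ is optimal for it. Let $v\in\mathbb R^B$ be an optimal
dual solution. Then $\sigma$ uses only $v$-tight pairs. Extend $\sigma$ to $J$
by sending each item outside $S$ to a $v$-tight band in $B$, and let $t_k$ be the
number of items now in band $k$. We have $t_k\ge1$ for all $k\in B$, and the
extension is optimal for TP$(p,t)$.

Let $l\in B$ and $w=w^{p,t-e_l}$. By Lemma~\ref{lem:hall}, $v^{p,t-e_l}$ is dual
optimal for TP$(p,t)$, so the extension is tight for this vector too. With
\eqref{eq:restrict} we get $\bar d_j(w)=d_j^{\sigma(j)}-w_{\sigma(j)}$ for
$j\in S$. Moreover $\theta'w=\sum_{j\in S}w_{\sigma(j)}$, because $w_k=0$ for
$k\le p$ and $S$ fills all bands above $p$. Hence
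$G_S(w)=\sum_{j\in S}d_j^{\sigma(j)}=\DEV(S)$. \qed
\end{proof}

To meet every cluster $\{t-e_l:l\in B\}$ we use a modular checksum, a standard
device from coding theory.

\begin{algo}[H]
\begin{description}
\item[Input:] a solver for (BP), costs $c$, deviations $d$, profile $\theta$.
\item[Output:] an optimal solution of (Rob-BP).
\item[Step 1:] for $p=0,\dots,K$, give $s\in\Sigma_p$ the color
$\sum_{k=p}^K k\,s_k \bmod (K-p+1)$, and let $\Sigma_p^*$ be a smallest of the
$K-p+1$ color classes.
\item[Step 2:] compute $W=\{w^{p,s}:0\le p\le K,\ s\in\Sigma_p^*\}$.
\item[Step 3:] solve BP$(w)$ for all $w\in W$ and return the solution selected
in Lemma~\ref{lem:list}.
\end{description}
\caption{Exact solution from one color class}\label{alg:exact}
\end{algo}

\begin{theorem}\label{th:exact}
Algorithm~\ref{alg:exact} solves (Rob-BP) with at most $U(n,K)$ nominal
problems. For rational data, the remaining work is $U(n,K)$ times a polynomial in
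the input size. With an $\alpha$-approximate nominal solver, it returns an
$\alpha$-approximate robust solution.
\end{theorem}
\begin{proof}
We show that $W$ is $0$-accurate. For $p=K$ it contains the zero vector, which
serves $S=\emptyset$. For $S\ne\emptyset$, take $p$ and $t$ from
Lemma~\ref{lem:cluster}. The point $t-e_l$ has color $\sum_k kt_k-l \bmod q$,
and $l$ runs through $q=K-p+1$ consecutive integers. So one of these points lies
in $\Sigma_p^*$. Lemma~\ref{lem:list} now gives both guarantees.

Since $|\Sigma_p|=\binom{n+q-2}{q-1}$, we obtain
\[
|W|\le\sum_{q=1}^{K+1}\frac1q\binom{n+q-2}{q-1}
=\frac1{n-1}\sum_{q=1}^{K+1}\binom{n-2+q}{q}=U(n,K).
\]
Step~1 enumerates at most $(K+1)U(n,K)$ points, and Step~2 solves one
transportation problem for each selected point. \qed
\end{proof}

\begin{remark}
The list does not depend on $X$ or $c$, and it also handles an uncertain
constraint. The inequality $c(S)+\DEV(S)\le\beta$ holds if and only if
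$\sum_{j\in S}(c_j+\bar d_j(w))\le\beta-\theta'w$ for some $w\in W$. The
multi-band knapsack problem thus reduces to at most $U(n,K)$ ordinary knapsack
problems.
\end{remark}

\section{An Approximation Scheme for Any Number of Bands}\label{sec:ptas}

The exact list is not of polynomial length when $K$ grows with $n$. To shorten
it, we first observe that optimal prices can be taken monotone.

\begin{lemma}\label{lem:monotone}
Let $S\ne\emptyset$ and $D=\max_{j\in S}d_j^K$. Then $D\le\DEV(S)$, and $G_S$
has a minimizer with $0=w_0\le w_1\le\dots\le w_K\le D$.
\end{lemma}
\begin{proof}
The first claim follows from $\theta_K\ge1$. Given a minimizer $w$, put
$w'_k=\min\{D,w_k,\dots,w_K\}$. This price vector is monotone and $w'\le w$. Let
$j\in S$. If $w'_k=D$, then $d_j^k-w'_k\le0$. If $w'_k=w_l$ with $l\ge k$, then
$d_j^k-w'_k\le d_j^l-w_l$. Hence $\bar d_j(w')\le\bar d_j(w)$, and so
$G_S(w')\le G_S(w)$. \qed
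\end{proof}

Fix $0<\eps\le1$, and let $\delta=\eps/4$ and
$L=\lceil\ln(n+1)/\ln(1+\delta)\rceil$. Let $\Gamma=\sum_{k\ge1}\theta_k\le n$.
We number the places in the positive bands by \emph{ranks} $r=1,\dots,\Gamma$,
starting with band $K$. The band $\kappa(r)$ of rank $r$ is thus nonincreasing
in $r$, and it equals $k$ for exactly $\theta_k$ ranks. The ranks are
partitioned into the (possibly empty) \emph{blocks}
$\{r:(1+\delta)^{i-1}\le r<(1+\delta)^i\}$, $i=1,\dots,L$.

\begin{algo}[H]
\begin{description}
\item[Input:] as in Algorithm~\ref{alg:exact}, and $\eps\in(0,1]$.
\item[Output:] a $(1+\eps)$-approximate solution of (Rob-BP).
\item[Step 1:] for each $D\in\{d_1^K,\dots,d_n^K\}$, form the grid of values
$g_i=\frac Dn\bigl((1+\delta)^i-1\bigr)$, $i=0,\dots,L$.
\item[Step 2:] for each grid, enumerate the nonincreasing sequences
$\hat\pi_1,\dots,\hat\pi_\Gamma$ of grid values that are constant on blocks. For
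each of them, add to $W$ the price vector with
$\hat w_k=\min\{\hat\pi_r:\kappa(r)=k\}$ for $k\ge1$.
\item[Step 3:] as in Algorithm~\ref{alg:exact}.
\end{description}
\caption{Approximation from rounded prices}\label{alg:ptas}
\end{algo}

\begin{theorem}\label{th:ptas}
For every number of bands, Algorithm~\ref{alg:ptas} finds a
$(1+\eps)$-approximate solution of (Rob-BP) with at most $4n(n+1)^{7/\eps}$
nominal problems. With an $\alpha$-approximate nominal solver, the ratio is
$\alpha(1+\eps)$. In particular, if (BP) is polynomially solvable, then (Rob-BP)
has a polynomial-time approximation scheme with $K$ part of the input.
\end{theorem}
\begin{proof}
There are at most $L$ blocks and $L+1$ grid values, so each grid yields at most
$\binom{2L}{L}\le4^L$ sequences, which can be listed in polynomial time each.
From $\ln(1+\delta)\ge\delta/(1+\delta)\ge\eps/5$ and $5\ln4<7$, we get
$|W|\le n4^L\le4n(n+1)^{7/\eps}$.

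By Lemma~\ref{lem:list}, it remains to show that $W$ is $\eps$-accurate. It
contains the zero vector, so let $S\ne\emptyset$. Take $D$ and $w$ from
Lemma~\ref{lem:monotone}. The sequence $\pi_r=w_{\kappa(r)}$ is nonincreasing
and has sum $\theta'w$. Let $f(r)$ be the first rank in the block of $r$, so that
$f(r)\le r\le(1+\delta)f(r)$.

For $\tau\ge0$, the ranks with $\pi_r>\tau$ form an initial segment, say of
length $h$. Then $\pi_{f(r)}>\tau$ implies $f(r)\le h$, and hence
$r\le(1+\delta)h$. Integration over $\tau$ gives
\begin{equation}\label{eq:blocks}
\sum_r\pi_{f(r)}\le(1+\delta)\sum_r\pi_r=(1+\delta)\,\theta'w .
\end{equation}

Let $\hat\pi_r$ be the smallest value of the grid for $D$ that is at least
$\pi_{f(r)}$. It exists because $g_L\ge D$. Since $g_0=0$ and
$g_{i+1}=(1+\delta)g_i+\delta D/n$,
\[
\pi_r\le\pi_{f(r)}\le\hat\pi_r\le(1+\delta)\pi_{f(r)}+\delta D/n .
\]
The sequence $\hat\pi$ is enumerated in Step~2. Its price vector satisfies
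$\hat w\ge w$, so $\bar d_j(\hat w)\le\bar d_j(w)$ for all $j$. By
\eqref{eq:blocks},
\[
\theta'\hat w\le\sum_r\hat\pi_r\le(1+\delta)^2\theta'w+\delta D .
\]
With $D\le\DEV(S)=G_S(w)$, we conclude that
$G_S(\hat w)\le(1+3\delta+\delta^2)\DEV(S)\le(1+\eps)\DEV(S)$. \qed
\end{proof}

\section{Optimality of the Exact Algorithm}\label{sec:lbexact}

Both black-box lower bounds hide one good solution among worse ones, as is usual
in oracle arguments (see, e.g., \cite{JK82}). Call $(T,T')$ a \emph{resplit} of
$(S,S')$ if $\one_T+\one_{T'}=\one_S+\one_{S'}$.

\begin{lemma}\label{lem:hide}
Let $\eps\ge0$, let $S_1,\dots,S_N$ be distinct sets of equal robust cost $R^*$,
and let $\mathcal D=\{T\subseteq J:R(T)>(1+\eps)R^*\}$. Suppose that every pair
$(S_a,S_b)$ with $a\ne b$ has a resplit with both sets in $\mathcal D$. Then a
black-box algorithm that, for every $X$, finds a $(1+\eps)$-approximate solution
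with probability at least $\rho$ needs at least $\rho N-1$ calls.
\end{lemma}
\begin{proof}
We may assume $N\ge2$, so $\mathcal D\ne\emptyset$. On
$X_a=\mathcal D\cup\{S_a\}$, the only correct output is $S_a$. Let the solver
break ties by a fixed order in which the members of $\mathcal D$ come first. Its
answers to $\gamma$ on $X_a$ and on $\mathcal D$ then differ only if
$\gamma(S_a)<\min_{T\in\mathcal D}\gamma(T)$. This holds for at most one $a$,
because for $a\ne b$ we have $\gamma(S_a)+\gamma(S_b)=\gamma(T)+\gamma(T')$ with
$T,T'\in\mathcal D$.

Fix the random choices of an algorithm with at most $Q$ calls and run it on
$\mathcal D$. For all but at most $Q$ indices $a$, the run on $X_a$ is
identical, and its output equals $S_a$ for at most one of these. So the
algorithm succeeds on at most $Q+1$ of the families $X_a$. Averaging over the
random choices gives $\rho N\le Q+1$. \qed
\end{proof}

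Costly resplits exist whenever two sets require different prices.

\begin{lemma}\label{lem:resplit}
Let $\theta_1=\dots=\theta_K=1$. If $G_A$ and $G_{A'}$ have no common minimizer,
then $(A,A')$ has a resplit with $\DEV(T)+\DEV(T')>\DEV(A)+\DEV(A')$.
\end{lemma}
\begin{proof}
Let $\mu=\one_A+\one_{A'}$. Maximize $\sum_j\sum_{k\ge1}d_j^ky_{jk}$ subject to
$y\ge0$, $\sum_{k\ge1}y_{jk}\le\mu_j$ for all $j$, and $\sum_jy_{jk}\le2$ for
$k\ge1$. By duality the optimum is $\min_w(G_A(w)+G_{A'}(w))$, and this minimum
is attained. It therefore exceeds $\DEV(A)+\DEV(A')$.

An integral optimal $y$ is a bipartite multigraph with all degrees at most two,
so its edges split into two matchings $M$ and $M'$. Put each item with $\mu_j=2$
into both $T$ and $T'$. Put each item with $\mu_j=1$ into $T'$ if $M'$ covers
it, and into $T$ otherwise. With uncovered items in band $0$, the matchings $M$
and $M'$ are admissible assignments of $T$ and $T'$. Their values add up to the
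optimum. \qed
\end{proof}

We now construct as many sets with different prices as
Theorem~\ref{th:exact} asymptotically allows. We place items and bands on a
circle, use squared distances, and lift the problem to the line, as in optimal
transport on the circle \cite{DSS10}. The sets are the words of a Graham--Sloane
code \cite{GS80}.

\begin{lemma}\label{lem:circle}
Let $m\ge q=K+1$ and $\theta_1=\dots=\theta_K=1$. There are $m$ items with even
integer deviations in $[0,2m^2q^3]$ and a family $\mathcal A$ of sets of these
items, with $\frac1m\binom mq\le|\mathcal A|\le m^K$, such that no two of the
functions $G_A$, $A\in\mathcal A$, have a common minimizer.
\end{lemma}
\begin{proof}
The items are the residues modulo $m$. Choose $r\in\{0,\dots,m-1\}$ so that the
family $\mathcal A$ of $q$-element sets with sum $r$ modulo $m$ is largest. The
lower bound on $|\mathcal A|$ follows by averaging. The upper bound holds since
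$K$ elements of a set determine the last one. For integers $j$ and $k$, define
\[
V(j,k)=-(2qj-2mk+mq-2r)^2,\qquad \bar V(j,k)=\max_{z\in\mathbb Z}V(j,k+zq).
\]
We have $V(j+m,k+q)=V(j,k)$, so $\bar V(j,k)$ depends only on $j\bmod m$ and
$k\bmod q$. Also $-m^2q^2\le\bar V\le0$, since the squared expression moves in
steps of $2mq$ as $z$ varies. Put
\[
d_j^k=2\bigl(\bar V(j,k)-\bar V(j,0)+km^2q^2\bigr)\qquad(k=0,\dots,K).
\]
These numbers are even and nondecreasing in $k$, with $d_j^0=0$ and
$d_j^K\le2m^2q^3$. We will use the identity
\begin{equation}\label{eq:diff}
V(j,k+1)-V(j,k)=4m\,(2qj-2mk+mK-2r).
\end{equation}
In this proof, tightness refers to all bands $0,\dots,K$.

Fix $A\in\mathcal A$, and list the integers with residue in $A$ as
$\dots<a_{-1}<a_0<a_1<\cdots$. Then $a_{k+q}=a_k+m$. Shifting the indices by one
changes $a_0+\dots+a_K$ by $m$, so we may assume that this sum equals $r$.

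\medskip
\noindent\emph{Claim 1.} There is a price vector $w^A$ for which item $a_i$,
$0\le i\le K$, has exactly the two tight bands $i$ and $(i+1)\bmod q$, while
each of the other $m-q$ items has exactly one tight band.

\medskip
\noindent Define $(\psi_k)_{k\in\mathbb Z}$ by $\psi_0=0$ and
$\psi_{k+1}-\psi_k=V(a_k,k+1)-V(a_k,k)$. The increments have period $q$. By
\eqref{eq:diff}, their sum over $k=0,\dots,K$ is $8mq(a_0+\dots+a_K-r)=0$. So
$\psi$ has period $q$. For an integer $j$, let $\varphi_j(k)=V(j,k)-\psi_k$.
Again by \eqref{eq:diff},
\[
\varphi_j(k+1)-\varphi_j(k)=8mq\,(j-a_k).
\]
If $j=a_i$, the maximizers of $\varphi_j$ over $\mathbb Z$ are thus $i$ and
$i+1$. If $a_{i-1}<j<a_i$, the only maximizer is $i$. Set
$w_k^A=2(\psi_k+km^2q^2)$ for $0\le k\le K$. As $\psi$ is periodic,
\[
d_j^k-w_k^A=2\max_{z\in\mathbb Z}\varphi_j(k+zq)-2\bar V(j,0).
\]
The tight bands of $j$ are therefore the residues modulo $q$ of the maximizers
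of $\varphi_j$. Finally, $w_0^A=0$ and band $0$ is tight for $a_0$, so
$w_k^A\ge d_{a_0}^k\ge0$. This proves Claim~1.

\medskip
\noindent\emph{Claim 2.} The only minimizer of $G_A$ is $w^A$.

\medskip
\noindent Every bijection $\sigma:A\to\{0,\dots,K\}$ is admissible, and for
every price vector $w$,
\[
G_A(w)-\sum_{j\in A}d_j^{\sigma(j)}
=\sum_{j\in A}\Bigl(\bar d_j(w)-\bigl(d_j^{\sigma(j)}-w_{\sigma(j)}\bigr)\Bigr).
\]
The right side is zero exactly when $\sigma$ uses only $w$-tight pairs. By
Claim~1, the bijections $a_i\mapsto i$ and $a_i\mapsto(i+1)\bmod q$ both have
value $G_A(w^A)$, which must then equal $\DEV(A)$. So both are tight for every
minimizer $w$. This forces $w_{i+1}-w_i=d_{a_i}^{i+1}-d_{a_i}^i$ for $0\le i<K$.
Together with $w_0=0$, these equations determine $w$, which proves Claim~2.

\medskip
By Claim~1, $A$ is the set of items with two tight bands for $w^A$. Distinct
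sets in $\mathcal A$ thus have distinct minimizers. \qed
\end{proof}

It remains to give these sets equal robust cost, and to share the gain from
Lemma~\ref{lem:resplit} between the two sets of a resplit. A few items without
uncertainty achieve both.

\begin{theorem}\label{th:lbexact}
Let $h=\lceil1+6\log_2n\rceil$, $\ell=\lceil K\log_2n\rceil$ and
$m=n-h(2\ell+1)$, and suppose that $m\ge K+1$. A black-box algorithm that solves
(Rob-BP) with $n$ items and $K$ bands with probability at least $\rho$ needs at
least
\[
\frac{\rho}{m}\binom m{K+1}-1
\]
calls. This holds already for $\theta_1=\dots=\theta_K=1$.
\end{theorem}
\begin{proof}
Take the $m$ items and the family $\mathcal A=\{A_1,\dots,A_N\}$ of
Lemma~\ref{lem:circle}, with nominal costs zero. Every value of $\DEV$ is even
and at most $2Km^2q^3<2n^6\le2^h$. Let $I=\{0,\dots,h-1\}$. For each $i\in I$,
add an item $o_i$ and $2\ell$ items $(i,1),\dots,(i,2\ell)$, all with nominal
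cost $2^i$ and deviations zero. There are now $n$ items, and the new ones do not
affect $\DEV$.

Let $O_a\subseteq\{o_i:i\in I\}$ be the set of cost $2^h-1-\DEV(A_a)$. Since
$\binom{2\ell}{\ell}\ge2^\ell\ge N$, there are distinct $\ell$-element sets
$C_1,\dots,C_N\subseteq\{1,\dots,2\ell\}$. The sets
\[
S_a=A_a\cup O_a\cup(I\times C_a)
\]
all have robust cost $R^*=(\ell+1)(2^h-1)$.

Let $a\ne b$, and let $(T,T')$ be the resplit of $(A_a,A_b)$ from
Lemma~\ref{lem:resplit}. Then
\[
Y=T\cup O_a\cup(I\times C_a),\qquad Y'=T'\cup O_b\cup(I\times C_b)
\]
form a resplit of $(S_a,S_b)$. As all values of $\DEV$ are even,
$R(Y)+R(Y')\ge2R^*+2$. The integer
\[
\Delta=R(Y)-(R^*+1)=\DEV(T)-\DEV(A_a)-1
\]
satisfies $|\Delta|\le2^h-1$. If $\Delta>0$, pick $u\in C_a\setminus C_b$ and
move items of $I\times\{u\}$ with total cost $\Delta$ from $Y$ to $Y'$. If
$\Delta<0$, pick $u\in C_b\setminus C_a$ and move items of $I\times\{u\}$ with
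total cost $-\Delta$ from $Y'$ to $Y$. The result is a resplit with
$R(Y)=R^*+1$ and $R(Y')\ge R^*+1$. Lemma~\ref{lem:hide} with $\eps=0$ finishes
the proof. \qed
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $n\to\infty$ and $1\le K=o(\sqrt n/\log n)$. The least number of calls with
which a deterministic black-box algorithm solves every instance of (Rob-BP) with
$n$ items and $K$ bands is
\[
(1+o(1))\,\frac{n^K}{(K+1)!}.
\]
\end{corollary}
\begin{proof}
By Theorems~\ref{th:exact} and~\ref{th:lbexact}, this number lies between
\[
\frac{(m-K)^K}{(K+1)!}-1\qquad\text{and}\qquad
\frac n{n-1}\cdot\frac{(n+K)^K}{(K+1)!},
\]
where $m=n-O(K\log^2n)$. Both $(m-K)^K$ and $(n+K)^K$ equal
$n^K\exp(O(K^2\log^2n/n))$, and $n^K/(K+1)!$ tends to infinity. \qed
\end{proof}

\section{Limits of Approximation with Many Bands}\label{sec:lbapx}

We next show that monotone bands can imitate independent budgets on disjoint
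groups of items, the model of Goerigk and Lendl \cite{GL21}. A \emph{staircase
instance} has $c=0$ and is given by levels $0\le P_1\le\dots\le P_{K+1}$. Each
item $j$ has a \emph{class} $k\in\{1,\dots,K\}$ and a \emph{height}
$h_j\in[0,P_{k+1}-P_k]$. Its deviations are $d_j^l=0$ for $l<k$ and
$d_j^l=P_k+h_j$ for $l\ge k$.

\begin{lemma}\label{lem:stair}
In a staircase instance, let $S$ contain at least $\theta_k$ items of each class
$k$, and let $H_k(S)$ be the sum of the $\theta_k$ largest heights among them.
Then $R(S)=\sum_{k=1}^K\bigl(\theta_kP_k+H_k(S)\bigr)$.
\end{lemma}
\begin{proof}
Assigning the $\theta_k$ highest items of class $k$ to band $k$, for every $k$,
attains this value. Conversely, let $\eta_k$ be the $\theta_k$-th largest height
of class $k$ in $S$, and let $w_k=P_k+\eta_k$. These prices are nondecreasing,
so $\bar d_j(w)=\max\{0,h_j-\eta_k\}$ for an item of class $k$. Hence $G_S(w)$
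equals the stated value, and \eqref{eq:dual} applies. \qed
\end{proof}

\begin{theorem}\label{th:lbapx}
There is a constant $n_0$ such that the following holds for $n\ge n_0$ and
$n^{-1/2}\le\eps\le1/17$. A black-box algorithm that finds a
$(1+\eps)$-approximate solution of (Rob-BP) with probability at least $1/2$, for
$n$ items and any number of bands, needs at least $n^{1/(500\eps)}$ calls.
\end{theorem}
\begin{proof}
Let $b=\lfloor1/(17\eps)\rfloor$, $M=\lfloor\log_2(n/(3b))\rfloor$ and $K=bM$.
Then $b\ge1/(34\eps)$ and $M\ge\log_2(\eps n)\ge\frac12\log_2n$, so
\begin{equation}\label{eq:Klarge}
K\ge\frac{\ln n}{50\,\eps}.
\end{equation}
For $k=ib+s+1$ with $0\le i<M$ and $0\le s<b$, set
\[
P_k=2^i(b+s),\qquad\theta_k=2^{M-1-i},
\]
and let $P_{K+1}=2^Mb$. With $u=2^{M-1}$, we have
\[
\theta_k(P_{k+1}-P_k)=u,\qquad\theta_kP_k\le(2b-1)u\qquad(1\le k\le K).
\]
Class $k$ consists of $\theta_k$ \emph{low} items of height $0$ and $2\theta_k$
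\emph{high} items of height $P_{k+1}-P_k$. This uses $3b(2^M-1)\le n$ items. Any
remaining items get class $1$ and height $0$, and occur in none of the sets
below.

By Hoeffding's inequality, at most $2^Ke^{-K/8}$ subsets of $\{1,\dots,K\}$ lie
within Hamming distance $K/4$ of a given one. Greedy selection thus gives at
least $e^{K/8}$ subsets with pairwise distance at least $K/4$. Among them there
is a family $\mathcal C$ of $N\ge e^{K/8}/(K+1)$ sets of a common size $g$.
Distinct $C,C'\in\mathcal C$ satisfy $|C\cup C'|\ge g+K/8$.

For $C\in\mathcal C$, let $S_C$ consist of all low items and the high items of
the classes in $C$. By Lemma~\ref{lem:stair}, these sets have the common cost
\[
R^*=\sum_{k=1}^K\theta_kP_k+ug\le2bKu .
\]
For $C\ne C'$, let $T$ and $T'$ both contain $S_C\cap S_{C'}$. For each class $k$
that lies in exactly one of $C$ and $C'$, give $\theta_k$ of its high items to
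$T$ and the other $\theta_k$ to $T'$. This is a resplit of $(S_C,S_{C'})$, and
by Lemma~\ref{lem:stair},
\[
R(T)=R(T')=\sum_{k=1}^K\theta_kP_k+u\,|C\cup C'|
\ge R^*+\frac{uK}8\ge\Bigl(1+\frac1{16b}\Bigr)R^* .
\]
As $1/(16b)>\eps$ and $R^*>0$, Lemma~\ref{lem:hide} shows that $N/2-1$ calls are
needed. By \eqref{eq:Klarge}, $K$ tends to infinity with $n$, uniformly in
$\eps$. For large $n$ we therefore have $N/2-1\ge e^{K/10}\ge n^{1/(500\eps)}$.
\qed
\end{proof}

Theorems~\ref{th:ptas} and~\ref{th:lbapx} show that the optimal number of calls
is $n^{\Theta(1/\eps)}$ in this range of $\eps$. Staircase instances also give
hardness when $X$ is explicit. We use that deciding whether a graph on $\nu$
vertices has a clique of size $g$ is NP-hard and W[1]-hard in $g$. Under the
Exponential Time Hypothesis (ETH), it cannot be done in time $F(g)\,\nu^{o(g)}$
for any computable $F$ \cite{CHKX06}.

\begin{proposition}\label{prop:hard}
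For shortest paths in series-parallel digraphs, (Rob-BP) is strongly NP-hard
when $K$ is part of the input, and W[1]-hard in $K$. It has no fully
polynomial-time approximation scheme unless P\,=\,NP. Under ETH, it has no exact
algorithm with running time $F(K)\,n^{o(K)}$.
\end{proposition}
\begin{proof}
Take a simple graph on $\{1,\dots,\nu\}$ with at least one edge, and let
$2\le g\le\nu$. We build a staircase instance with $K=2g$, $\theta_k=1$ and
$P_k=k\nu$, whose items are arcs. The digraph is a series of stages, one for
each pair $1\le i<i'\le g$. The stage has one parallel path for each ordered pair
$(v,v')$ of adjacent vertices. This path has four arcs, of classes
$2i-1,2i,2i'-1,2i'$ and heights $v,\nu-v,v',\nu-v'$. We say that it proposes $v$
for $i$ and $v'$ for $i'$.

For a source-sink path, let $V_i$ be the set of vertices proposed for $i$. By
Lemma~\ref{lem:stair}, its robust cost is
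\[
\sum_{k=1}^KP_k+g\nu+\sum_{i=1}^g(\max V_i-\min V_i).
\]
The last sum is zero exactly when every $V_i$ is a single vertex. Some path
achieves this if and only if the graph has a clique of size $g$. Since $K=2g$,
$n=O(g^2\nu^2)$ and all robust costs are polynomially bounded integers, the
claims follow. \qed
\end{proof}

\section{Conclusions and Future Work}

With $K=o(\sqrt n/\log n)$ bands, an exact robust solution takes
$(1+o(1))\,n^K/(K+1)!$ nominal problems in the worst case. With arbitrarily many
bands, a $(1+\eps)$-approximate solution takes $n^{\Theta(1/\eps)}$. Two
questions remain open. Our exact bound is optimal for the worst profile, and
\cite{LK14} suggests that shorter lists exist for profiles in which most
coefficients deviate. Moreover, we have not determined the constant in the
exponent of the approximation scheme.

\begin{thebibliography}{99}

\bibitem{BS03} Bertsimas, D., Sim, M.: Robust discrete optimization and network
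flows. Math. Program. 98, 49--71 (2003)

\bibitem{Bi07} Bienstock, D.: Histogram models for robust portfolio
optimization. J. Comput. Finance 11 (2007)

\bibitem{Bir87} Birg\'e, L.: On the risk of histograms for estimating decreasing
densities. Ann. Statist. 15, 1013--1022 (1987)

\bibitem{BD13} B\"using, C., D'Andreagiovanni, F.: Robust optimization under
multi-band uncertainty -- Part I: Theory. arXiv:1301.2734 (2013)

\bibitem{CS19} Chakrabarty, D., Swamy, C.: Approximation algorithms for minimum
norm and ordered optimization problems. In: STOC (2019). arXiv:1811.05022

\bibitem{CHKX06} Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational
lower bounds via parameterized complexity. J. Comput. Syst. Sci. 72, 1346--1367
(2006)

\bibitem{CLRZ25} Chen, K., Li, J., Rabani, Y., Zhang, Y.: New results on a
general class of minimum norm optimization problems. arXiv:2504.13489 (2025)

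\bibitem{CKS15} Cla{\ss}en, G., Koster, A.M.C.A., Schmeink, A.: The multi-band
robust knapsack problem -- a dynamic programming approach. Discrete Optim. 18,
123--149 (2015)

\bibitem{DSS10} Delon, J., Salomon, J., Sobolevski, A.: Fast transport
optimization for Monge costs on the circle. SIAM J. Appl. Math. 70, 2239--2258
(2010)

\bibitem{DS04} Develin, M., Sturmfels, B.: Tropical convexity. Doc. Math. 9,
1--27 (2004)

\bibitem{GL21} Goerigk, M., Lendl, S.: Robust combinatorial optimization with
locally budgeted uncertainty. Open J. Math. Optim. 2 (2021)

\bibitem{GS80} Graham, R.L., Sloane, N.J.A.: Lower bounds for constant weight
codes. IEEE Trans. Inform. Theory 26, 37--43 (1980)

\bibitem{JK82} Jensen, P.M., Korte, B.: Complexity of matroid property
algorithms. SIAM J. Comput. 11, 184--190 (1982)

\bibitem{LK14} Lee, T., Kwon, C.: A short note on the robust combinatorial
optimization problems with cardinality constrained uncertainty. 4OR 12, 373--378
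(2014)

\bibitem{Po18} Poss, M.: Robust combinatorial optimization with knapsack
uncertainty. Discrete Optim. 27, 88--102 (2018)

\bibitem{Pos09} Postnikov, A.: Permutohedra, associahedra, and beyond. Int.
Math. Res. Not. 2009(6), 1026--1106 (2009)

\bibitem{TG26} Tan, X., Gao, C.: Joint parameter decomposition and exact
algorithms for min-max-min robust combinatorial optimization under budgeted
uncertainty. arXiv:2612.32152 (2026)

\end{thebibliography}
\end{document}
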